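# Freezing the Occupancy in a Layered Queueing Model for Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markovian charging station of Aveklouris, Vlasiou and Zwart, which has $K$ parking spaces and power to charge $M$ vehicles at full speed. They found numerically that the probability of leaving fully charged is predicted very well by an always-full lot whose size is the mean occupancy, although this prediction is not a lower bound. We prove that drawing the size from the occupancy distribution instead gives a lower bound for all parameter values. Its relative error is at most $2/\sqrt M$ times the variance-to-mean ratio of the occupancy. For an overloaded lot with square-root scaling of the power, we compute the errors of both approximations at order $K^{-3/2}$. When the limiting mean number of free spaces is an integer, the mean-occupancy approximation is asymptotically optimistic throughout this regime if and only if the charging rate is at most the parking rate. The main tool is a coupling that runs backwards in time. It also shows that the success probability is nonincreasing in the arrival rate and in $K$, for exponential parking times and independent charging requirements with an arbitrary common distribution.

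## 1 Introduction

A parked electric vehicle (EV) uses two scarce resources. It holds a space until its driver returns, and it draws power until its battery is full. Aveklouris, Vlasiou and Zwart [1] model this as a two-layered queue. Vehicles arrive at rate $\lambda$ at a lot with $K$ spaces and leave at rate $\nu$, whether charged or not. When $z$ of them are uncharged, charges are completed at rate $\mu\min\{z,M\}$. The quantity of interest is the probability $P_s$ that an admitted vehicle leaves fully charged. No closed form is known when $M<K<\infty$.

One solvable case in [1] is the *full lot*, where every departing vehicle is replaced at once. It yields a rather weak lower bound. In their numerical section, the authors change its size from $K$ to the mean occupancy. This turns out to be their most accurate approximation, even for lots that are seldom full, but it is no longer a lower bound. We ask how the real lot compares with the full lots of *all* sizes, and why this approximation works.

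Draw the occupancy from its Erlang distribution and then freeze it, by running a full lot of that size. We show that this never increases the success probability (Theorem 3.1). We then give an explicit error bound, valid for all parameters, for both the new formula and the approximation of [1] (Theorem 3.2). In the overloaded regime of [1], both errors are $O(K^{-3/2})$, and we identify the constants (Theorem 4.1). When the limiting mean number of free spaces is an integer, the sign of the second constant has a threshold at $\mu=\nu$. This happens to be the choice made in every experiment of [1].

All of this rests on one observation. A departure that leaves $q$ vehicles behind leaves stochastically more uncharged vehicles than are found by an arrival that finds $q$ vehicles.

The closest earlier results are the bounds in [1] and its announcement [2]; we improve both lower bounds of [1]. Subsequent work on the model develops fluid approximations for networks of stations [3, 4]. Averaging closed systems over the population is the classical aggregation method, which is exact for product-form networks [6]. Here it is not exact when $M<K$. The full lot is a machine repair model, whose square-root asymptotics are studied in [17, 11].

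The principle that freezing an environment is pessimistic goes back to Ross [15] and Rolski [14], for single-server queues with Cox input. See [10] for a survey and [7] for processor sharing. In those results the environment is exogenous. In our model, the departures that change the occupancy also remove uncharged vehicles, and freezing the occupancy does not stop them. We use Poisson equations as in the Markov reward approach [8] and Stein's method [5].

Section 2 describes the model. Section 3 states the bounds and Section 4 the asymptotic results. Section 5 gives two small examples. The proofs are in Section 6.

## 2 Model

### 2.1 Preliminaries

We write $x\wedge y=\min\{x,y\}$ and $x^\pm=\max\{\pm x,0\}$. For a function $f$ on an integer interval, $\Delta f(z)=f(z+1)-f(z)$, $\|f\|$ is the supremum norm, and $\rho[f]$ is its integral against a measure $\rho$. The identity function is $\mathrm{id}$, and $\le_{st}$ is the usual stochastic order.

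### 2.2 Model description

When $q$ vehicles are present, uncharged vehicles enter at rate $\lambda_q$. We assume that $\lambda_q>0$ for $q<K$ and $\lambda_q=0$ for $q\ge K$, where $1\le K<\infty$ unless stated otherwise. Parking times are exponential with rate $\nu$, charging requirements are exponential with rate $\mu$, and all are independent. When $z$ vehicles are uncharged, each is charged at speed $L(z)/z$. The function $L$ is concave and nondecreasing, with $L(0)=0<L(1)$.

The *basic model* is that of [1]: $\lambda_q=\lambda$ for $q<K$, and $L(z)=z\wedge M$. We take $M$ to be a positive integer.

Let $Q$ and $Z$ be the stationary numbers of vehicles and of uncharged vehicles. Put
$$p(q)=\mathbb P(Q=q)\propto\prod_{j=1}^q\frac{\lambda_{j-1}}{j\nu},\qquad m=\mathbb E[Q],\qquad s=\frac{\mu}{\nu+\mu}.$$
Charged and uncharged vehicles leave at the same rate, so $P_s=1-\mathbb E[Z]/m$.

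### 2.3 Full parking lots

In a full lot of size $q$, the number of uncharged vehicles has birth rate $\nu(q-z)$ and death rate $\mu L(z)$. Its stationary law and mean are
$$\pi_q(z)\propto\frac{(\nu/\mu)^z}{(q-z)!\,L(1)\cdots L(z)}\quad(0\le z\le q),\qquad a_q=\pi_q[\mathrm{id}].$$
Let $a(x)$ be the linear interpolation of $(a_q)$, and let $Z^*$ have law $\sum_qp(q)\pi_q$. We compare $P_s$ with
$$P_{\rm mix}=1-\frac{\sum_q p(q)a_q}{m}\qquad\text{and}\qquad P_{\rm mod}=1-\frac{a(m)}{m}.$$
The second is the modified full-lot approximation of [1, Section 5]. That paper does not specify how to treat a non-integer size; see Remark 4.2.

## 3 Explicit bounds

### 3.1 Freezing the occupancy

Let $Y(z)=\nu z+\mu L(z)$ be the total rate at which $Z$ decreases.

**Theorem 3.1.** *For the model of Section 2.2 and every convex function $\psi$,*
$$\mathbb E[\psi(Y(Z))]\le\mathbb E[\psi(Y(Z^*))].$$
*In particular, $Z$ is smaller than $Z^*$ in the increasing convex order, and*
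$$P_s\ge P_{\rm mix}.$$
*In the basic model, $P_s=P_{\rm mix}$ if and only if $K\le M$.*

The full-lot bound of [1] is $1-a_K/m$. Since $a_q$ increases with $q$, the bound $P_{\rm mix}$ is always better. The next result controls its error.

**Theorem 3.2.** *In the basic model, let*
$$\varepsilon=2\sqrt{\frac sM}\;\frac{\operatorname{Var}(Q)}{\mathbb E[Q]}.$$
*Then*
$$0\le P_s-P_{\rm mix}\le\varepsilon P_s\qquad\text{and}\qquad 0\le P_{\rm mod}-P_{\rm mix}\le\varepsilon/2 .$$

The Erlang distribution satisfies $\operatorname{Var}(Q)=m-(\lambda/\nu)p(K)(K-m)\le m$. Hence $\varepsilon\le2/\sqrt M$ at every load, and the lot need not be nearly full for either approximation to work.

If $\lambda\ge r\nu K$ with $r>1$, then $K-Q$ is stochastically dominated by a geometric variable, and $\operatorname{Var}(Q)\le(r+1)/(r-1)^2$. For fixed $r$, both errors are then $O(K^{-1}M^{-1/2})$.

### 3.2 Monotonicity and the carried load

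**Theorem 3.3.** *Consider two lots with the same $\nu$ and $L$, and with bounded arrival rates $\lambda_q\le\lambda'_q$ for all $q$. Infinitely many spaces are allowed. Suppose that in both lots the charging requirements are i.i.d. with the same arbitrary distribution on $(0,\infty)$, independently of the exponential parking times. Then $P_s\ge P_s'$. In particular, with Poisson arrivals, $P_s$ is nonincreasing in $\lambda$ and in $K$.*

Return to the basic model. Let $P_A(x)$ be the success probability when $K=\infty$ and the arrival rate is $x$. It is explicit, since $Z$ is then a birth–death process with rates $x$ and $Y(z)$. The other lower bound in [1] is $P_A(\lambda)$. The offered load in this bound may be replaced by the carried load.

**Proposition 3.4.** *In the basic model, $P_s\ge P_A(\nu m)\ge P_A(\lambda)$.*

## 4 Asymptotic approximations

In this section we consider the basic model with $\nu$ and $\mu$ fixed. For $b\in\mathbb R$, let $X$ have density
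$$\varphi(x)\propto\exp\Big(bx-\frac{\nu x^2}{2\mu}-\frac{(x^-)^2}{2}\Big).$$
Put $\alpha=\mathbb P(X>0)$, $x_\pm=\mathbb E[X^\pm]$ and $x_2=\mathbb E[(X^-)^2]$. These are truncated Gaussian integrals depending on $b$. Define
$$\begin{aligned}\Lambda_1(b)&=s(1-s)\,x_+\,(1-\alpha+x_+x_-),\\ \Lambda_2(b)&=\Big(s-\frac12\Big)\big(\alpha x_-+(1-\alpha)x_+\big)-\frac s2\,x_+x_2 .\end{aligned}$$

### 4.1 An overloaded parking lot

**Theorem 4.1.** *Let $K\to\infty$ with*
$$\frac{\lambda}{\nu K}\to r\in(1,\infty),\qquad\frac{\nu K-(\nu+\mu)M}{\mu\sqrt M}\to b\in\mathbb R .$$
*Put $V=r/(r-1)^2$, and let $\zeta$ be the fractional part of $1/(r-1)$. Then*
$$K\sqrt M\,(P_s-P_{\rm mix})\to V\Lambda_1(b)>0,\tag{4.1}$$
$$K\sqrt M\,(P_s-P_{\rm mod})\to V\Lambda_2(b)+\zeta(1-\zeta)\big(\Lambda_1(b)-\Lambda_2(b)\big).\tag{4.2}$$
*If $\mu\le\nu$, then $\Lambda_2(b)<0$ for every $b$. If $\mu>\nu$, then $\Lambda_2(b)$ is positive for all sufficiently large $b$ and negative for all sufficiently negative $b$.*

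The numbers $1/(r-1)$ and $V$ are the limiting mean and variance of the number of free spaces. Thus (4.1) shows that the first bound in Theorem 3.2 has the correct order in this regime.

**Remark 4.2.** The last term of (4.2) comes from the linear interpolation, and it vanishes when $j=1/(r-1)$ is an integer. Suppose that in addition $\lambda=r\nu K$. Then $p(K-d)/p(K)=r^{-d}\prod_{i<d}(1-i/K)$, so $m=K-j+O(1/K)$. Every interpolation that is Lipschitz uniformly in $K$ therefore gives the same limit.

The overloaded experiments in [1] have $j=5$ and $\mu=\nu$. For these values, $P_{\rm mod}$ is asymptotically optimistic for every $b$. For any $\mu>\nu$, this fails for some $b$.

### 4.2 The Halfin–Whitt regime

When both resources are critically loaded, [1] obtains a two-dimensional reflected diffusion whose stationary law is not known. Our bounds remain explicit in this regime.

**Corollary 4.3.** *Let $\lambda=n(\nu+\mu)$, $M=n+\beta\sqrt n+o(\sqrt n)$ and $K=\lambda/\nu+\kappa\sqrt n+o(\sqrt n)$, with $\beta,\kappa\in\mathbb R$. Let $\hat Q$ be a centered normal variable of variance $(\nu+\mu)/\nu$, conditioned to be at most $\kappa$. Put*
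$$\Gamma=s(1-s)\,\mathbb E\Big[x_+\Big(\frac{\nu\hat Q-(\nu+\mu)\beta}{\mu}\Big)\Big],$$
*where $x_+$ is regarded as a function of $b$. As $n\to\infty$, every limit point of $\sqrt n\,(s-P_s)$ lies in*
$$\big[\,\Gamma-2s^{3/2}(1-s)\operatorname{Var}(\hat Q),\ \Gamma\,\big].$$

## 5 Numerical evaluation

The table takes $\nu=\mu=M=1$ and $\lambda=K$, with $P_s$ obtained from the balance equations. The first two bounds are those of [1].

| $K$ | $1-a_K/m$ | $P_A(\lambda)$ | $P_A(\nu m)$ | $P_{\rm mix}$ | $P_s$ | $P_{\rm mod}$ |
|---|---|---|---|---|---|---|
| 2 | 0 | 0.3435 | 0.4023 | 0.4333 | 0.4405 | 0.4667 |
| 3 | −0.0515 | 0.2809 | 0.3461 | 0.3654 | 0.3757 | 0.4020 |

The proof of $P_s\ge P_A(\lambda)$ in [1] evaluates $P_s$ as though a vehicle's charging speed were fixed by one stationary sample of $Z$. That formula is not exact: for $K=2$ it gives $10/21$, whereas $P_s=37/84$. Theorem 3.3 proves the inequality without it.

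## 6 Proofs

Choose the time unit so that $\nu=1$. Write $\ell=\mu L$, so that $Y(z)=z+\ell(z)$ and $s=\mu/(1+\mu)$. Let $\rho_q$ be the law of $Z$ given $Q=q$, and put
$$c_q=\lambda_qp(q)=(q+1)p(q+1).$$

We call $\{0,\dots,q\}$ *level $q$*. For $z$ in level $q$, define
$$Uf(z)=f(z+1),\qquad Df(z)=\frac zqf(z-1)+\frac{q-z}{q}f(z),\qquad Gf(z)=-\ell(z)\Delta f(z-1).$$
The kernel $U$ adds an uncharged vehicle, $D$ removes a uniformly chosen vehicle, and $G$ generates charging. They act on measures from the right. Terms with a zero coefficient are always omitted.

### 6.1 Proofs for Section 3

#### 6.1.1 A backward coupling

**Lemma 6.1.** *In the setting of Theorem 3.3, let $q\le q'$ be possible occupancies of the first and second lot. Then $\rho_q\le_{st}\rho'_{q'}D^{q'-q}$.*

*Proof.* We first note that the stationary family of parking intervals of a lot is invariant in law under time reversal. The occupancy is a reversible birth–death process [9]. Given its path over a busy period, every matching of upward jumps to later downward jumps has the same probability, namely the product of $1/Q(t-)$ over the downward jumps. Time reversal maps these matchings bijectively onto those of the reversed path, which proves the invariance.

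Given the occupancy at time $0$, we may therefore generate the past by running the same parking dynamics backwards. A vehicle then appears at its actual departure time and disappears at its actual arrival time.

Start the two backward processes from sets of labels $S\subseteq S'$, with $|S|=q$ and $|S'|=q'$. Use the following transitions.

- Each label of $S'$ is deleted from both sets at rate $1$.
- If $S=S'$, a new label is added to both sets at rate $\lambda_{|S|}$, and to $S'$ alone at rate $\lambda'_{|S|}-\lambda_{|S|}$.
- If $S\ne S'$, a new label is added to $S'$ at rate $\lambda'_{|S'|}$, and a label of $S'\setminus S$ is added to $S$ at rate $\lambda_{|S|}$.

Both marginals are correct, the inclusion is preserved, and no label enters $S$ twice. In forward time, each vehicle of the first lot is thus a vehicle of the second lot, where it arrives at the same time and stays at least as long. Attach i.i.d. charging requirements to the labels.

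Run both lots forwards from a past time at which the second is empty. We claim that each vehicle present in the first lot has no more residual requirement there than in the second. While this holds, the uncharged vehicles of the first lot form a subset of those of the second. Since $L(z)/z$ is nonincreasing, they are charged at least as fast. The claim therefore persists between events. Arrivals, departures and completions also preserve it, so it holds at time $0$.

Finally, the $q'$ initial labels are exchangeable in the second lot. The number of its uncharged vehicles among the $q$ initial labels of $S$ therefore has law $\rho'_{q'}D^{q'-q}$. ∎

Put $\theta_q=\rho_q[\mathrm{id}]/q$. Applying the lemma to two identical lots gives
$$\rho_q\le_{st}\rho_{q+1}D\le_{st}\rho_{q+1},\qquad\theta_q\le\theta_{q+1}.\tag{6.1}$$

*Proof of Theorem 3.3.* Let $\tilde Q$ have the size-biased law $\tilde p(q)=qp(q)/m$. Then $1-P_s=\mathbb E[\theta_{\tilde Q}]$. Since $\tilde p(q+1)/\tilde p(q)=\lambda_q/q$, the size-biased laws of the two lots are ordered in likelihood ratio. We may thus couple them so that $\tilde Q\le\tilde Q'$. Lemma 6.1 gives $\theta_q\le\theta'_{q'}$ for $q\le q'$, and the result follows. ∎

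*Proof of Proposition 3.4.* The second inequality follows from Theorem 3.3, since $m\le\lambda$. For the first, let $Z_A(\cdot)$ have birth rate $m$, death rate $Y$ and generator $\mathcal A$. Let $\bar a$ be its stationary mean, and define
$$g(z)=\mathbb E_z\int_0^\infty\exp\Big(-\int_0^t\Delta Y(Z_A(t'))\,dt'\Big)dt\in(0,1].$$
Birth–death processes are stochastically monotone and $\Delta Y$ is nonincreasing, so $g$ is nondecreasing.

The equation $(\Delta Y-\mathcal A)g=1$ says that $mg(z)-Y(z)g(z-1)+z$ has zero increments. Averaging under the stationary law of $Z_A$ shows that this constant is $\bar a$. In the original lot, level crossing gives $\mathbb E[Y(Z)g(Z-1)]=\mathbb E[\lambda_Qg(Z)]$, and $\mathbb E[\lambda_Q]=m$. Hence
$$\bar a-\mathbb E[Z]=-\operatorname{Cov}(\lambda_Q,\rho_Q[g])\ge0,$$
because $\lambda_q$ is nonincreasing and $\rho_q[g]$ is nondecreasing by (6.1). Since $P_A(m)=1-\bar a/m$, we are done. ∎

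#### 6.1.2 An identity for the error

The generator of the full lot of size $q$ is
$$F_qf(z)=(q-z)\Delta f(z)-\ell(z)\Delta f(z-1).$$
Direct calculation on level $q$ gives $F_q=q(DU-I)+G$ and $(q+1)UD=I+qDU$, as well as
$$\Delta Df(z)=\frac{z\,\Delta f(z-1)+(q-1-z)\,\Delta f(z)}{q}.\tag{6.2}$$

For $0\le q<K$, set $\eta_q=\rho_{q+1}D-\rho_q$ and $e_q=\eta_q[\mathrm{id}]$. The signed measure $\eta_q$ has total mass zero, and its tails are nonnegative by (6.1). Thus
$$\eta_q[f]=\sum_{z<q}\eta_q\big((z,q]\big)\Delta f(z),\qquad|\eta_q[f]|\le e_q\|\Delta f\|.\tag{6.3}$$

After division by $p(q)$, the balance equations on level $q$ read
$$(\lambda_q+q)\rho_q=q\rho_{q-1}U+\lambda_q\rho_{q+1}D+\rho_qG.$$
Equivalently,
$$\rho_qF_q=q\,\eta_{q-1}U-\lambda_q\eta_q.\tag{6.4}$$

Given a function $f$, let $h_q$ solve the Poisson equation $F_qh_q=\pi_q[f]-f$ on level $q$. Put $\delta_q=Uh_{q+1}-h_q$. Apply (6.4) to $h_q$, multiply by $p(q)$, and sum over $q$. This gives
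$$\mathbb E[f(Z^*)]-\mathbb E[f(Z)]=\sum_{q=0}^{K-1}c_q\,\eta_q[\delta_q].\tag{6.5}$$

We also need an equation for $\eta_q$. The identities above (6.2) give
$$R:=F_{q+1}D-DF_q=GD-DG.$$
Write $\rho_{q+1}R=\rho_{q+1}F_{q+1}D-(\rho_q+\eta_q)F_q$ and use (6.4) twice. We obtain
$$\rho_{q+1}R=\eta_q(\lambda_q+q+1-G)-\lambda_{q+1}\eta_{q+1}D-q\,\eta_{q-1}U.\tag{6.6}$$
By (6.2), $(q+1)Rf(z)=\big(z\ell(z-1)-(z-1)\ell(z)\big)\Delta f(z-2)$. In the basic model this becomes
$$Rf(z)=\frac{\mu M}{q+1}\,\mathbf 1_{\{z>M\}}\,\Delta f(z-2).\tag{6.7}$$

#### 6.1.3 The Poisson equations of the full lots

On level $q-1$, define
$$\gamma_q=\Delta h_q,\qquad u_q=\Delta\gamma_{q+1},\qquad v_q=\gamma_{q+1}-\gamma_q,\qquad k_q=\Delta\delta_q=u_q+v_q.$$
Introduce the operators
$$H_q=1+\Delta\ell-F_q,\qquad J_q=H_q+1+\Delta\ell(\cdot+1),$$
in which functions act by multiplication. Their inverses are the Green operators of chains killed at rate at least $1$. They are therefore nonnegative and have norm at most $1$.

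For a function $g$ on level $q$, the following identities hold on level $q-1$:
$$\begin{gathered}F_qg=F_{q-1}g+\Delta g,\qquad\Delta F_qg=-H_{q-1}\Delta g,\\ \Delta H_qg=J_{q-1}\Delta g+(\Delta^2\ell)\,g.\end{gathered}\tag{6.8}$$
The first two imply
$$H_q\gamma_{q+1}=\Delta f,\qquad H_{q-1}v_q=u_q.\tag{6.9}$$

**Lemma 6.2.** *If $f=\psi\circ Y$ with $\psi$ convex, then $u_q\ge0$ and $v_q\ge0$.*

*Proof.* We have $\Delta f=(1+\Delta\ell)g$, where $g$ is the nondecreasing sequence of chord slopes of $\psi$. For $\gamma=\gamma_{q+1}$, equation (6.9) reads
$$F_q\gamma=(1+\Delta\ell)(\gamma-g).$$
Suppose that $[x,y]$, with $x<y$, is a maximal interval on which $\gamma$ strictly decreases. Then $F_q\gamma(x)<0<F_q\gamma(y)$. It follows that $\gamma(x)<g(x)\le g(y)<\gamma(y)$, a contradiction. Hence $u_q\ge0$, and $v_q=H_{q-1}^{-1}u_q\ge0$. ∎

Since $Y$ is increasing and concave, every nondecreasing convex function of $z$ is a convex function of $Y(z)$. In particular, the lemma applies to $f=\mathrm{id}$.

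**Lemma 6.3.** *Take the basic model and $f=\mathrm{id}$. Then $1-s\le\gamma_q\le1$. If $q<M$, then $k_q=0$. If $q\ge M$, then $u_q$ is strictly positive and unimodal, with its maximum at $M-1$. For all $q$,*
$$\|v_q\|\le\|u_q\|\le\sqrt{s/M}.$$

*Proof.* The bounds on $\gamma_q=H_{q-1}^{-1}1$ hold because the killing rate lies in $[1,1+\mu]$. Also, $\|v_q\|\le\|u_q\|$ by (6.9).

By (6.8), $u_q=0$ when $q<M$. When $q\ge M$,
$$J_{q-1}u_q=\mu\,\gamma_{q+1}(M-1)\,\mathbf 1_{\{M-1\}}.\tag{6.10}$$
Thus $u_q(M-1)>0$, and $u_q(z)/u_q(M-1)$ is the probability that a killed birth–death chain started at $z$ reaches $M-1$. This proves positivity and unimodality.

It remains to bound $u_q(M-1)$. Write $u=u_q$ and $\gamma=\gamma_{q+1}$, and set $u(-1)=u(q)=0$. Equation (6.9) says that
$$(q-z)u(z)-\ell(z)u(z-1)=(1+\Delta\ell(z))\gamma(z)-1.\tag{6.11}$$
Let $\omega=(sM)^{-1/2}$.

Suppose first that $q-M+1\ge\mu M$, and put $y=\gamma-(1-s)\in[0,s]$. For $z<M$ we have $q-z\ge\mu M\ge\ell(z)$, so (6.11) gives
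$$u(z)\le u(z-1)+\omega^2y(z).$$
If $u(z-1)\le\omega y(z)$, then $u(z)\le(\omega+\omega^2)y(z)$. Since $y(z+1)=y(z)+u(z)$, this implies
$$u(z)\le\frac{\omega+\omega^2}{1+\omega+\omega^2}\,y(z+1)\le\omega y(z+1).$$
Induction from $u(-1)=0$ gives $u(M-1)\le\omega s=\sqrt{s/M}$.

Otherwise, put $y=1-\gamma\in[0,s]$. For $z\ge M$ we have $q-z\le\mu M=\ell(z)$. As $\mu\ge s$, (6.11) gives $u(z-1)\le u(z)+\omega^2y(z)$. Now $y(z-1)=y(z)+u(z-1)$, so the same induction runs downwards from $u(q)=0$. It again gives $u(M-1)\le\omega s$. ∎

*Proof of Theorem 3.1.* By Lemma 6.2, $\delta_q$ is nondecreasing. By (6.3), every term in (6.5) is then nonnegative, which proves the inequalities.

Now take the basic model and $f=\mathrm{id}$. If $K\le M$, every term in (6.5) vanishes by Lemma 6.3. If $K>M$ and the sum vanishes, then $\eta_q=0$ for $M\le q<K$, because $k_q>0$ for these $q$. Apply (6.6) with $q=M$ to $\mathrm{id}$. The left side is positive by (6.7), while the right side equals $-Me_{M-1}\le0$. This is a contradiction. ∎

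From here on we work in the basic model, and $h_q$ refers to $f=\mathrm{id}$. Set
$$\sigma_q=\operatorname{Cov}(Q,\mathbf 1_{\{Q>q\}})=\sum_{j\le q}(m-j)p(j).$$
Then $\sigma_q\ge0$, $\sigma_{-1}=\sigma_K=0$ and $\sum_q\sigma_q=\operatorname{Var}(Q)$.

*Proof of Theorem 3.2.* Applying (6.4) to $\mathrm{id}$ gives
$$p(q)(\rho_q[Y]-q)=c_qe_q-c_{q-1}e_{q-1}.$$
Summing, we find $\mathbb E[Y(Z)]=m$ and
$$c_qe_q=\sigma_q-\operatorname{Cov}\big(Z+\ell(Z),\mathbf 1_{\{Q>q\}}\big).$$
The covariance with $\ell(Z)$ is nonnegative by (6.1). Since $\theta_q$ is nondecreasing, Chebyshev's association inequality under the size-biased law gives
$$\mathbb E[Z;Q>q]\ge(1-P_s)\,\mathbb E[Q;Q>q].$$
So the covariance with $Z$ is at least $(1-P_s)\sigma_q$, and
$$c_qe_q\le P_s\,\sigma_q.\tag{6.12}$$
Combining (6.3), (6.5), (6.12) and Lemma 6.3 yields
$$m(P_s-P_{\rm mix})\le2\sqrt{s/M}\,P_s\operatorname{Var}(Q).$$

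For the second assertion, integrate $F_{q+1}h_{q+1}=F_qh_{q+1}+\gamma_{q+1}$ against $\pi_q$ to get
$$a_{q+1}-a_q=\pi_q[\gamma_{q+1}]\in[1-s,1].\tag{6.13}$$
Comparing likelihood ratios shows that $\pi_q\le_{st}\pi_{q+1}\le_{st}\pi_qU$. Since $\gamma_{q+2}$ is nondecreasing,
$$0\le\pi_q[v_{q+1}]\le a_{q+2}-2a_{q+1}+a_q\le\pi_q[k_{q+1}]\le2\sqrt{s/M}.\tag{6.14}$$
(The convexity of $a_q$ is classical [16].) Thus both $a_q$ and $\sqrt{s/M}\,q^2-a_q$ are convex sequences. Apply Jensen's inequality to their linear interpolations, and note that the interpolation of $q^2$ at $m$ is at least $m^2$. This gives
$$0\le\mathbb E[a_Q]-a(m)\le\sqrt{s/M}\operatorname{Var}(Q).$$
Division by $m$ completes the proof. ∎

### 6.2 Proofs for Section 4

#### 6.2.1 Large full lots

Let $\nabla$ denote the forward difference in $q$. Put
$$T_q=\pi_q[\ell],\qquad W_q=\pi_q[(z-M)^+],\qquad I_q=\pi_q[(M-z)^+],\qquad\alpha_q=\pi_q(z\ge M).$$
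Flow balance and the formula for $\pi_q$ give
$$T_q=q-a_q=s(q-W_q)=\mu(M-I_q),\tag{6.15}$$
$$\ell(z+1)\pi_{q+1}(z+1)=(q+1-z)\pi_{q+1}(z)=T_{q+1}\pi_q(z).\tag{6.16}$$
The latter is the recursion of mean value analysis [13].

**Lemma 6.4.** *For every $q$, we have $\pi_{q+1}[R\delta_q]=\nabla T_q\cdot W_{q+1}/(q+1)$.*

*Proof.* For $h$ on level $q+1$, we have $F_qUh=UF_{q+1}h+(\Delta\ell)\Delta h$. Therefore
$$F_q\delta_q=(\Delta\ell)\gamma_{q+1}-\nabla T_q,$$
and in particular $\pi_q[(\Delta\ell)\gamma_{q+1}]=\nabla T_q$. The function $\Delta\ell$ vanishes for $z\ge M$. For $z<M$, equations (6.15) and (6.16) give
$$\pi_{q+1}D(z)=\frac{T_{q+1}(1+1/\mu)}{q+1}\,\pi_q(z)=\Big(1-\frac{W_{q+1}}{q+1}\Big)\pi_q(z).$$
The claim now follows from $\pi_{q+1}R=-\pi_{q+1}DF_q$. ∎

**Lemma 6.5.** *Let $M\to\infty$ and $(q-(1+\mu)M)/(\mu\sqrt M)\to b$. Under $\pi_q$, the variable $(z-M)/\sqrt M$ converges to $X$ in distribution and with all moments. Moreover,*
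$$\sqrt M\,\pi_{q+1}[R\delta_q]\to\Lambda_1(b),\qquad\sqrt M\,\nabla^2a_q\to2\big(\Lambda_1(b)-\Lambda_2(b)\big).$$

*Proof.* The first statement is standard (cf. [17, 1]), but we need its local form. For $z=M+x\sqrt M$, uniformly for bounded $x$,
$$\frac{\pi_q(z+1)}{\pi_q(z)}=\frac{q-z}{\ell(z+1)}=1+\frac{b-x/\mu+x^-+o(1)}{\sqrt M}.$$
These ratios decrease in $z$, which gives uniform exponential tails on the scale $\sqrt M$. Hence $\sqrt M\,\pi_q(M+\lfloor x\sqrt M\rfloor)\to\varphi(x)$ locally uniformly, and all moments converge. The same holds with $q$ shifted by a constant.

By (6.15) and (6.16),
$$W_{q+1}=\Big(1-\frac{I_{q+1}}M\Big)(W_q+\alpha_q),\qquad\alpha_{q+1}=\Big(1-\frac{I_{q+1}}M\Big)\big(\alpha_q+\pi_q(M-1)\big).$$
Put $t=1-\alpha+x_+x_-$. These recursions and (6.15) give
$$\nabla W_q\to1-t,\qquad\nabla T_q\to st,\qquad\nabla I_q\to-(1-s)t,\qquad\sqrt M\,\nabla\alpha_q\to\varphi(0)-\alpha x_-.$$
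Since $M/q\to1-s$, Lemma 6.4 gives the limit $\Lambda_1$.

Next, take the difference of $\nabla W_q=\alpha_q-I_{q+1}(W_q+\alpha_q)/M$ once more. As $\nabla^2a_q=s\nabla^2W_q$, we get
$$\sqrt M\,\nabla^2a_q\to\Lambda_0:=s\big(\varphi(0)-2\alpha x_-+(1-s)t\,x_++x_+x_-^2\big).$$
Therefore
$$\Lambda_1-\frac{\Lambda_0}2=\frac s2\Big((1-s)(1-\alpha)x_++x_+x_-\big((1-s)x_+-x_-\big)-\varphi(0)+2\alpha x_-\Big).\tag{6.17}$$
Integrating $\varphi'$ over each half-line, and $x\varphi'$ over the negative half-line, yields
$$\varphi(0)=\frac{x_+}\mu-b\alpha=b(1-\alpha)+\frac{x_-}s,\qquad1-\alpha=bx_-+\frac{x_2}s.$$
With $1/\mu=(1-s)/s$, it follows that
$$(1-s)x_+-x_-=sb,\qquad sb\,x_-=s(1-\alpha)-x_2,\qquad s\varphi(0)=(1-s)(1-\alpha)x_++\alpha x_-.$$
Substituting these in (6.17) gives $\Lambda_1-\Lambda_0/2=\Lambda_2$. ∎

**Lemma 6.6.** *In the regime of Theorem 4.1, $k_q(z)$ changes by $O(1/K)$ when $q$ or $z$ changes by one. This holds uniformly for $|q-K|\le2\sqrt K$ and $0\le z<q$.*

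*Proof.* We work with $|q-K|\le3\sqrt K$. By Lemma 6.3, $u=u_q$ is unimodal with its maximum at $M-1$, and $\sum_zu(z)\le1$. Hence $(|z-M+1|+1)u(z)\le1$. We also have $\|u\|=O(K^{-1/2})$ and
$$|q-z-\ell(z)|=O(\sqrt K+|z-M|).$$
The product of $q-z-\ell(z)$ with either $u(z)$ or $u(z-1)$ is therefore $O(1)$.

By (6.11), both $(q-z)\Delta u(z-1)$ and $\ell(z)\Delta u(z-1)$ are then $O(1)$. The larger of these two coefficients is at least $(q-M)\wedge\mu M$, which is of order $K$. Thus $\|\Delta u_q\|=O(1/K)$.

Taking differences in (6.9) gives
$$J_{q-2}\Delta v_q=\Delta u_q+\mu\,v_q(M-1)\mathbf 1_{\{M-1\}}.$$
By (6.10) and Lemma 6.3,
$$\Delta v_q=J_{q-2}^{-1}\Delta u_q+\frac{v_q(M-1)}{\gamma_q(M-1)}\,u_{q-1}=O(1/K).$$
Finally, $u_{q+1}-u_q=\Delta v_{q+1}$ by definition, and (6.8) and (6.9) give $H_{q-1}(v_{q+1}-v_q)=2\Delta v_{q+1}$. Since $k_q=u_q+v_q$, the lemma follows. ∎

#### 6.2.2 Proof of Theorem 4.1

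Write $d=K-q$, and let $C$ denote constants independent of $K$ and $q$. Fix $r'\in(1,r)$. For large $K$, we have $p(j-1)/p(j)=j/\lambda\le1/r'$ for $1\le j\le K$. Hence $K-Q$ converges, with all moments, to a geometric variable with mean $1/(r-1)$ and variance $V$.

The bound $\sigma_q\le\sum_{j\le q}(K-j)p(j)$ gives, for $0\le q<K$,
$$\sigma_q\le Cd\,p(q)\le Cd\,(r')^{-d},\qquad\max\{K\sigma_q,\ \lambda\sigma_{q-1},\ (q+1)\sigma_{q+1}\}\le Cd\,c_q.\tag{6.18}$$

*Step 1: eliminating $\eta_q$.* Apply (6.6) to $\delta_q$, multiply by $\sigma_q$, and sum over $0\le q<K$. These weights are chosen because
$$\lambda(\sigma_q-\sigma_{q-1})+(q+1)(\sigma_q-\sigma_{q+1})=c_q(m-q)+c_q(q+1-m)=c_q.$$
Collecting the terms in $\eta_q$ and using (6.5), we obtain
$$\sum_q\sigma_q\,\rho_{q+1}[R\delta_q]=m(P_s-P_{\rm mix})+\sum_q\eta_q[E_q],\tag{6.19}$$
where
$$E_q=-\sigma_qG\delta_q+\lambda\sigma_{q-1}(\delta_q-D\delta_{q-1})+(q+1)\sigma_{q+1}(\delta_q-U\delta_{q+1}).$$

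We have $\|\Delta G\delta_q\|\le\mu\|k_q\|+\mu M\|\Delta k_q\|$. For $d\le\sqrt K$, Lemma 6.6 together with (6.2) and (6.18) therefore gives $\|\Delta E_q\|\le Cd\,c_q/K$. For the remaining $q$, boundedness of $k_q$ gives $\|\Delta E_q\|\le Cd\,c_q$. By (6.3), (6.12) and (6.18),
$$\Big|\sum_q\eta_q[E_q]\Big|\le\frac CK\sum_{d\ge1}d^2(r')^{-d}+C\sum_{d>\sqrt K}d^2(r')^{-d}=O(1/K).$$

*Step 2: replacing $\rho_{q+1}$ by $\pi_{q+1}$.* Fix $d$. For any $f$ with $\|\Delta f\|\le1$, (6.9) shows that the solution of its Poisson equation is $1$-Lipschitz. Thus (6.3) and (6.4) give
$$|\pi_{q+1}[f]-\rho_{q+1}[f]|\le(q+1)e_q+\lambda_{q+1}e_{q+1}=O(1),$$
since $e_q\le\sigma_q/c_q\le Cd/K$. By duality for the Wasserstein distance, there is a coupling $Z'\sim\rho_{q+1}$, $Z''\sim\pi_{q+1}$ with $\mathbb E|Z'-Z''|=O(1)$.

The limit law in Lemma 6.5 has no atom at zero. So the probability that $Z'$ and $Z''$ lie on opposite sides of $M+\frac12$ tends to zero. By (6.7) and Lemmas 6.3 and 6.6, the function $\sqrt M\,R\delta_q$ is bounded, and its Lipschitz constant on each side is $O(K^{-1/2})$. Consequently,
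$$\sqrt M\,\rho_{q+1}[R\delta_q]=\sqrt M\,\pi_{q+1}[R\delta_q]+o(1)\to\Lambda_1(b).$$

The bound $\sqrt M\|R\delta_q\|\le2\mu$ holds for every $q$, since $R\delta_q=0$ unless $q+1>M$. Dominated convergence in (6.19) now gives $m\sqrt M(P_s-P_{\rm mix})\to V\Lambda_1(b)$. As $m/K\to1$, this proves (4.1).

*Step 3: the modified approximation.* Write $a_{K-d}=a_K-d\,\nabla a_{K-1}+\chi(d)$. By (6.14) and Lemma 6.5, $\sqrt M\chi(d)$ is bounded by $Cd^2$ and converges to $(\Lambda_1-\Lambda_2)\,d(d-1)$.

The affine part cancels in $\mathbb E[a_Q]-a(m)$. At a point $x$ with fractional part $\zeta$, the linear interpolation of $d(d-1)$ equals $x(x-1)+\zeta(1-\zeta)$. Hence
$$m\sqrt M\,(P_{\rm mod}-P_{\rm mix})\to(\Lambda_1-\Lambda_2)\big(V-\zeta(1-\zeta)\big).$$
Subtracting this from (4.1) proves (4.2).

*Step 4: the sign.* If $s\le\frac12$, then $\Lambda_2<0$ directly from its definition. Suppose that $s>\frac12$, and let $\xi_\pm$ have the law of $\pm X$ given $\pm X>0$. Then
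$$\frac{\Lambda_2}{\alpha(1-\alpha)}=\Big(s-\frac12\Big)\big(\mathbb E[\xi_+]+\mathbb E[\xi_-]\big)-\frac s2\,\mathbb E[\xi_+]\,\mathbb E[\xi_-^2].$$
Here $\xi_+$ and $\xi_-$ are $N(\mu b,\mu)$ and $N(-sb,s)$ variables conditioned to be positive.

As $b\to\infty$, we have $\mathbb E[\xi_-^2]\to0$, so the expression is eventually positive. As $b\to-\infty$, we have $\mathbb E[\xi_+]\sim1/|b|$, $\mathbb E[\xi_-]\sim s|b|$ and $\mathbb E[\xi_-^2]\sim s^2b^2$. The expression is then asymptotic to $-s(1-s)^2|b|/2$, which is negative. ∎

#### 6.2.3 Proof of Corollary 4.3

The variable $Q$ is Poisson with mean $\lambda$, conditioned to be at most $K$. Hence $(Q-\lambda)/\sqrt n$ converges to $\hat Q$ in distribution and with second moments. In particular, $m\sim n/(1-s)$.

By (6.15), $s-P_{\rm mix}=s\,\mathbb E[W_Q]/m$. By (6.13) and (6.15), $0\le\nabla W_q\le1$. Since $W_{\lfloor\lambda\rfloor}=O(\sqrt n)$, the variables $W_Q/\sqrt n$ are uniformly integrable. Lemma 6.5 and the extended continuous mapping theorem then give $\sqrt n(s-P_{\rm mix})\to\Gamma$.

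Finally, $\sqrt n\,\varepsilon\to2\sqrt s\,(1-s)\operatorname{Var}(\hat Q)$. Theorem 3.2 now gives $P_s\to s$ and the stated interval. ∎

## 7 Concluding remarks

The lower bound $P_{\rm mix}$ is the analogue for this model of Rolski's bound by a frozen environment [14]. The analogue of his bound by an averaged environment [12] would be $P_s\le P_{\rm mod}$. Theorem 4.1 shows that this fails for some parameters whenever $\mu>\nu$, even if the mean occupancy is an integer. We have not determined whether it holds for every finite lot with $\mu\le\nu$ and integer mean occupancy.

The backward coupling allows general charging requirements, but our comparison with full lots uses exponential ones. Exponential parking times are used throughout. It would be interesting to know which of the results survive without these assumptions.
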